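# Fairness at Every Time Step in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for a Markov decision process (MDP) can satisfy demographic parity on average over time, or in the limit, and still be very unfair for long periods. We study policies that must be fair at each of infinitely many time steps. First, we give a linear program of polynomial size whose solution is nearly fair on every time window of polynomial length, for every finite MDP. Second, we remove the window when the MDP is lazy, as it is when denying a loan leaves the applicant's score unchanged. The result is a fully polynomial approximation scheme for fairness at all times, for discounted or long-run average reward. It needs no ergodicity assumption and no bound on the mixing time. Finally, we show that the guarantees survive small relative errors in the model, which gives a polynomial sample bound for unknown dynamics.

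## 1 Introduction

Decisions about people change the people they concern. A loan changes a credit score, and the score affects the next loan. A rule that is fair today can therefore cause harm later (Liu et al., 2018). Wen, Bastani and Topcu (2021) model this feedback by an MDP and compute an optimal fair policy with a linear program (LP). Their constraint asks that two subpopulations have equal expected outcomes at a single, geometrically distributed random time.

Such a constraint lets unfairness in one period cancel unfairness in another. Asking for a fair steady state has a different weakness, since it says nothing about the time before convergence. The natural requirement is parity at every step. This is an LP with infinitely many variables and constraints. It cannot be truncated at a polynomial horizon, because a population with $n$ states can drift for $2^{\Omega(n)}$ steps.

We show that this problem can be approximated in polynomial time (Theorem 4.1). Given a lazy MDP, a tolerance $\epsilon$ and an accuracy $\eta$, our algorithm runs in time polynomial in the input size and $1/\eta$. It either proves that no policy is $\epsilon$-fair at all times, or returns a policy that is $(\epsilon+\eta)$-fair at all times and earns within $\eta$ of every $\epsilon$-fair policy. For parity of loan rates with $\epsilon>0$, the constraint can be met with no violation. Laziness cannot be dropped unless P = NP, but for arbitrary MDPs we obtain the same guarantee on sliding windows (Theorem 3.2).

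The algorithm chains polynomially many copies of the LP of Wen et al., with increasing discount factors. Each copy describes a phase of random length. The chain constrains the population only at the random times when phases end, so it is a relaxation of the problem. Our main technical result (Theorem 3.1) shows that it also controls the population at deterministic times. The reason is that a process with few states cannot remember the total length of many random phases.

**Related work.** Wen et al. (2021) and Chi et al. (2022) equalize cumulative outcomes, building on constrained MDPs (Altman, 1999). Deng et al. (2023) impose parity at each step of a finite episode. Rateike et al. (2023) design ergodic policies with a fair stationary distribution, and note that the convergence phase may be unfair.

In verification, keeping the state distribution in a polytope forever is called *distributional safety*. The problem is decidable when the initial distribution may be chosen freely (Akshay et al., 2018). For a given initial distribution, the exact problem is at least as hard as the Positivity problem for linear recurrences (Akshay et al., 2015). Akshay et al. (2023) give PSPACE procedures that search for affine invariants and are incomplete in general. For a nonconvex entropy constraint, approximation is hard (Akshay et al., 2026). We know of no earlier polynomial-time approximation scheme for constraints at all times that avoids mixing assumptions.

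Several ingredients come from elsewhere. Splitting a horizon into memoryless phases is the randomization method of Carr (1998), and corresponds to the implicit scheme of Crandall and Liggett (1971). Our treatment of the limit follows the multichain LP of Hordijk and Kallenberg (1979). The inability of a small automaton to add is the subject of the coin problem (Braverman et al., 2020, 2021). The exponent $1/3$ in our estimate (B.1) is the threshold found in the latter paper; we prove the estimate directly. Stability of stationary policies under relative errors appears in O'Cinneide (1993) and is used for horizon-free learning by Zhang et al. (2022).

## 2 Stepwise Fairness Constraints for MDPs

**Preliminaries.** Let $M=(S,A,D,P,R,\gamma)$ be a finite MDP with $n=|S|\ge2$ states. The decision-maker's rewards $R$ and the individual rewards $\rho$ lie in $[0,1]^{S\times A}$. The initial state determines a subpopulation $z\in\{\mathrm{maj},\mathrm{min}\}$, which has probability $w_z$ and initial distribution $D_z$. Policies may be randomized and may depend on the history. We do not assume that $M$ is separable in the sense of Wen et al. Let $p>0$ be a lower bound on the nonzero entries of $P$.

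For $x\in\mathbb R^{S\times A}$, write $\bar x_s=\sum_a x_{s,a}$ and $(xP)_{s'}=\sum_{s,a}x_{s,a}P_{s,a,s'}$. If $x\ge0$, the *policy of $x$* plays $a$ in state $s$ with probability $x_{s,a}/\bar x_s$, and acts arbitrarily when $\bar x_s=0$.

We mostly work with pairs $x=(x_{\rm maj},x_{\rm min})$ of distributions on $S\times A$. Equations between pairs hold componentwise, and $\|x\|=\max_z\|x_z\|_1$. The *disparity* and *reward* of a pair are
$$\Delta(x)=\langle\rho,x_{\rm maj}-x_{\rm min}\rangle,\qquad r(x)=\sum_z w_z\langle R,x_z\rangle .$$
Both are linear, and both are 1-Lipschitz on pairs of distributions.

Let $\Lambda^{(\pi,t)}$ be the pair of state-action distributions at time $t$ under $\pi$. Define
$$R^{(\pi)}=(1-\gamma)\sum_{t\ge0}\gamma^t r(\Lambda^{(\pi,t)})\quad(0<\gamma<1),\qquad R^{(\pi)}=\limsup_{N\to\infty}\frac1N\sum_{t<N}r(\Lambda^{(\pi,t)})\quad(\gamma=1).$$
Inputs to algorithms are rational and written in binary. All constants hidden by $O(\cdot)$ are absolute.

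**Fairness.**

**Definition 2.1.** A policy $\pi$ is *stepwise $\epsilon$-fair* if $|\Delta(\Lambda^{(\pi,t)})|\le\epsilon$ for all $t\ge0$. It is *$\epsilon$-fair on windows of length $W$* if
$$\Big|\frac1W\sum_{u=t}^{t+W-1}\Delta(\Lambda^{(\pi,u)})\Big|\le\epsilon\qquad(\forall t\ge0).$$
We write $\mathrm{OPT}_\epsilon(M)$ for the supremum of $R^{(\pi)}$ over stepwise $\epsilon$-fair policies, with value $-\infty$ if there are none.

Stepwise fairness implies the constraint of Wen et al. for all discount factors at once.

**Example.** Let $\rho$ indicate a loan and let $\gamma=1/2$. Lend to the majority only at time 0, and to the minority only at later times. The discounted loan rates are equal, yet the disparity has absolute value 1 at every step.

Violations can also come late and then disappear. Consider a ladder of scores on which an individual moves up with probability $1/8$ and down with probability $1/4$. The minority starts at the bottom of a ladder with $k$ rungs. Its top leads irreversibly to a ladder with $2k$ rungs, whose top leads to an absorbing state. The majority starts in that absorbing state. If $\rho$ indicates the second ladder, the disparity stays near 0 for exponentially many steps, rises to nearly 1, and then tends to 0. Neither a polynomial horizon nor the steady state reveals this.

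**Lazy MDPs.**

**Definition 2.2.** An MDP is *$\kappa$-lazy* if every state $s$ either has a *waiting action* $a$, meaning $P_{s,a,s}=1$, or satisfies $P_{s,a,s}\ge\kappa$ for all $a$.

The first case covers lending models in which rejection does not change the score, such as that of Liu et al. (2018). The second covers features that need not change at each step. A lazy MDP can have traps, many recurrent classes and exponentially slow mixing. Some such condition is needed for a guarantee at individual steps.

**Proposition 2.3.** *For general MDPs, it is NP-hard to distinguish those with a stepwise $0.9$-fair policy from those with no stepwise $0.95$-fair policy.*

The proof, in Appendix A, uses a standard encoding by cycles.

**Model error.** We call $M'$ *$\zeta$-close* to $M$ if they differ only in their transitions and $e^{-\zeta}P\le P'\le e^{\zeta}P$ entrywise.

## 3 Algorithm for Finite-State MDPs

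**A random clock.** Given an integer $L\ge2$, set
$$h_j=L\cdot2^{\lfloor (j-1)/L\rfloor}\qquad(j\ge1).$$
Thus $h_j$ doubles after each *level* of $L$ indices. Let $\xi_1,\xi_2,\dots$ be independent, with
$$\Pr[\xi_j=m]=h_j^{-1}(1-h_j^{-1})^m\qquad(m\ge0).$$
Put $\tau_0=0$ and $\tau_j=\xi_1+\dots+\xi_j$. Then
$$\mathbb E\xi_j=h_j-1,\qquad \operatorname{Var}\tau_j\le\sum_{i\le j}h_i^2\le\tfrac43Lh_j^2. \tag{1}$$
*Phase $j$* consists of the times $\tau_{j-1}\le u<\tau_j$. Let $q_j(u)$ be the probability that time $u$ lies in phase $j$.

Suppose that each individual receives an independent clock, and that we use a stationary policy $\pi_j$ during phase $j$. Let $Q_j$ be the transition matrix of $\pi_j$, and let $X_j$ be the state at time $\tau_j$. Then $(X_j)$ is a Markov chain with kernels
$$K_j=\mathbb E[Q_j^{\xi_j}]=\big(I+(h_j-1)(I-Q_j)\big)^{-1}.$$
Let $x_j$ be the law of $X_j$ together with an action drawn from $\pi_j$. The relation $\bar x_j=\bar x_{j-1}K_j$ is equivalent to
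$$\bar x_j=h_j^{-1}\bar x_{j-1}+(1-h_j^{-1})\,x_jP. \tag{2}$$
This is the flow constraint of a discounted MDP started from $\bar x_{j-1}$. The next theorem says that the vectors $x_j$ describe the population in real time.

**Theorem 3.1.** *There is an absolute constant $c$ such that the following holds for $L\ge cn^3$. Take any MDP with $n$ states, any initial distribution and any stationary policies $\pi_1,\pi_2,\dots$. Run them on the random clock, and let $\Lambda_u$ be the state-action distribution at time $u$. Then for every $t\ge3L^2$,*
$$\Big\|\frac1L\sum_{u=t}^{t+L-1}\Big(\Lambda_u-\sum_{j\ge1}q_j(u)\,x_j\Big)\Big\|_1=O\big(n^2L^{-1/10}\big).$$

Appendix B contains the proof. Neither the window nor the error depends on $t$ or on the transition probabilities.

**The linear program.** Given $\eta,\kappa\in(0,1]$, let $\alpha=1/\lceil C/\eta\rceil$ for a sufficiently large absolute constant $C$. In this section take $\kappa=1$. Set
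$$L=(n^2/\alpha)^{10},\qquad W=L^2/\alpha,\qquad T=\Big\lceil \frac{W^4}{\kappa\alpha^6}\Big\rceil,\qquad H=\frac1\alpha\max\Big\{np^{-n},\frac1{1-\gamma}\Big\}.$$
Here and below, terms involving $1/(1-\gamma)$ are omitted when $\gamma=1$. Let $J$ be the least index with $h_J-1\ge H$, so $J=O(L\log H)$. Finally, put
$$\zeta=\frac{\alpha}{T+nJ},\qquad \phi_j=\mathbb E\gamma^{\tau_j}=\prod_{i\le j}\frac1{1+(h_i-1)(1-\gamma)} .$$

**Algorithm 1.** The variables are pairs of distributions $\lambda_0,\dots,\lambda_{T-1}$, $x_1,\dots,x_{J+1}$ and $x_\infty$. Maximize
$$\sum_{t<T}(1-\gamma)\gamma^tr(\lambda_t)+\gamma^T\Big[\sum_{j=1}^J(\phi_{j-1}-\phi_j)\,r(x_j)+\phi_J\,r(x_\infty)\Big]$$
subject to:

1. $\bar\lambda_0=(D_{\rm maj},D_{\rm min})$, and $\bar\lambda_{t+1}=\lambda_tP$ for $t<T-1$;
2. equation (2) for $1\le j\le J+1$, where $\bar x_0=\lambda_{T-1}P$;
3. $\bar x_\infty=x_\infty P$ and $\|x_{J+1}-x_\infty\|\le2\alpha$;
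4. $|\Delta(x)|\le\epsilon$ for every $x\in\{\lambda_0,\dots,\lambda_{T-1},x_1,\dots,x_J,x_\infty\}$.

If the LP is infeasible, report failure. Otherwise return the following policy, which uses the component for the individual's subpopulation. At time $t<T$, play the policy of $\lambda_t$. At time $T$, start the random clock. Play the policy of $x_j$ in phase $j\le J+1$, and the policy of $x_\infty$ afterwards.

**Theorem 3.2.** *For every finite MDP $M$, Algorithm 1 runs in time polynomial in the input size and $1/\eta$. If it reports failure, then no policy is stepwise $\epsilon$-fair. Otherwise its policy is $(\epsilon+\eta)$-fair on windows of length $W=\mathrm{poly}(n/\eta)$ and has reward at least $\mathrm{OPT}_\epsilon(M)-\eta$. Both guarantees hold when the policy is run in any MDP that is $\zeta$-close to $M$.*

See Appendix C for the proof.

## 4 Algorithm for Lazy MDPs

To remove the window, we delay each individual's policy by a random number of steps. The population at a single time then resembles an average over windows. Laziness lets us introduce this delay gradually.

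**Algorithm 2.** Run Algorithm 1 with the given $\kappa$, and report failure if it does. Otherwise let $\pi$ be its policy, and let $\delta=\kappa\alpha^4/W^2$. Execute $\pi$, but designate some of the first $T$ steps as *pauses*. A pause is hidden from $\pi$ and does not advance its time counter.

- In a state with a waiting action, pause with probability $\delta$ by playing that action. Otherwise follow $\pi$.
- In any other state $s$, draw $a$ from $\pi$ and play it. If the state does not change, designate the step a pause with probability $\delta/(\delta+(1-\delta)P_{s,a,s})$.

**Theorem 4.1.** *For every $\kappa$-lazy MDP $M$, Algorithm 2 runs in time polynomial in the input size, $1/\eta$ and $1/\kappa$. If it reports failure, then no policy is stepwise $\epsilon$-fair. Otherwise its policy is stepwise $(\epsilon+\eta)$-fair and has reward at least $\mathrm{OPT}_\epsilon(M)-\eta$. Both guarantees hold when the policy is run in any MDP that is $\zeta$-close to $M$.*

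The proof is in Appendix D. Following Wen et al., call $\rho$ *state-independent* if $\rho_{s,a}$ depends only on $a$, as it does for loan rates.

**Corollary 4.2.** *Let $M$ be $\kappa$-lazy, let $\rho$ be state-independent, and let $0<\epsilon\le1$. A stepwise $\epsilon$-fair policy with reward at least $\mathrm{OPT}_\epsilon(M)-\eta$ can be computed in time polynomial in the input size, $1/\epsilon$, $1/\eta$ and $1/\kappa$.*

*Proof.* Always playing one fixed action has zero disparity. Given a stepwise $\epsilon$-fair policy, replace it at time 0 by this policy with probability $\eta/2$. The mixture is stepwise $(\epsilon-\eta')$-fair for $\eta'=\epsilon\eta/2$, and it loses at most $\eta/2$ in reward. Now run Algorithm 2 with tolerance $\epsilon-\eta'$ and accuracy $\eta'$. ∎

**Remark 4.3.** The proofs use only that the constraints are affine and 1-Lipschitz. They apply unchanged to any finite list of such constraints and any number of subpopulations. This includes equal opportunity with qualification determined by the initial state. With one population, it gives an approximation scheme for distributional safety in lazy MDPs.

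If the dynamics of the non-sensitive features do not depend on $z$, we may instead use one component for each initial value of those features. The returned policy then never reads $z$, and it competes with all stepwise fair policies that never read $z$.

## 5 Reinforcement Learning

Now suppose that $P$ is unknown, but that we can sample a next state for any state-action pair. The other data, including $p$ and $\kappa$, are known. We draw $N$ samples for each pair and form the empirical MDP $\hat M$. We then run Algorithm 2 on $\hat M$ with tolerance $\epsilon+\eta/2$ and parameters $\eta/2$, $\kappa/2$ and $p/2$. Let $\zeta$ be the radius from Section 3 for these parameters.

**Theorem 5.1.** *Let $M$ be $\kappa$-lazy, let $\beta\in(0,1)$, and let*
$$N\ge\frac{12\ln(2n^2|A|/\beta)}{p\,\zeta^2}.$$
*With probability at least $1-\beta$, the procedure either correctly reports that $M$ has no stepwise $\epsilon$-fair policy, or returns a policy that is stepwise $(\epsilon+\eta)$-fair in $M$ with reward at least $\mathrm{OPT}_\epsilon(M)-\eta$.*

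Appendix E gives the proof. The bound is polynomial in $n$, $1/p$, $1/\kappa$, $1/\eta$, $\log(|A|/\beta)$ and $\log\frac1{1-\gamma}$. So polynomially many samples ensure fairness forever, even in the ladder example. Dependence on $1/p$ is unavoidable, since a transition of probability $p$ into a trap can decide the eventual disparity.

## 6 Conclusion

Parity at all times can be approximated in polynomial time however slowly the population mixes. The same LP handles arbitrary MDPs on sliding windows, and its policies tolerate relative errors in the dynamics.

The polynomials in our bounds have high degree, and we have not tested the algorithms experimentally. One open problem is to find the true rate in Theorem 3.1. Another is to treat policies that cannot read the sensitive attribute when the subpopulations have different dynamics.

## A Proof of Proposition 2.3

It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most a $0.9$ fraction of the clauses (Håstad, 2001). As in Stockmeyer and Meyer (1973), let an integer $t$ encode the assignment in which variable $i$ is true exactly when the $i$th prime divides $t$. Every assignment is encoded by some $t$.

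For each clause, build a deterministic cycle whose length is the product of the primes of its variables. Set $\rho=1$ at the positions that satisfy the clause and $\rho=0$ elsewhere. The majority starts at position 0 of a uniformly random cycle. The minority starts in an absorbing state with $\rho=0$. This MDP has one action and polynomial size. Its disparity at time $t$ is the fraction of clauses satisfied by assignment $t$. ∎

## B Proof of Theorem 3.1

Put $\theta=n^{7/3}L^{-1/6}\ln^2L$. Steps 1–4 show that $X_j$ is nearly independent of $\tau_j$, once time is averaged over a window of length $L$. Step 5 adds up the errors over the phases.

In Steps 1–4, fix $j>L$ and $f:S\to[-1,1]$, write $h=h_j$, and define
$$F(\omega)=\mathbb E\big[(f(X_j)-\mathbb Ef(X_j))\,e^{\mathrm i\omega\tau_j}\big].$$

**Step 1.** For $0\le i\le j$, let $V_i=\mathbb E[f(X_j)\mid X_i]$. This is a martingale for the filtration generated by $X_0,\xi_1,X_1,\dots,\xi_i,X_i$. Let $G_i=V_i-V_{i-1}$. We show that every set $\mathcal I$ of at most $L$ indices satisfies
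$$\sum_{i\in\mathcal I}\mathbb E|G_i|\le(2nL)^{1/3}. \tag{B.1}$$

Write $d_{i,s}=\Pr[X_{i-1}=s]$ and $b_{i,s}=\mathbb E[|G_i|\mid X_{i-1}=s]$. Orthogonality of martingale increments gives
$$\sum_{i,s}d_{i,s}b_{i,s}^2\le\sum_i\mathbb EG_i^2\le1.$$

Take an independent copy $(X',V',G')$ of the process. Then $|V_i-V_i'|$ is a submartingale with values in $[0,2]$. When $X_{i-1}=X'_{i-1}=s$, its current value is 0. Its expected increment is then $\mathbb E[|G_i-G'_i|\mid X_{i-1}=X'_{i-1}=s]$, which is at least $b_{i,s}$ by Jensen's inequality. Hence
$$\sum_{i,s}d_{i,s}^2b_{i,s}\le2.$$
Now write $db=(db^2)^{1/3}(d^2b)^{1/3}\cdot1$ and apply Hölder's inequality over the at most $nL$ pairs in $\mathcal I\times S$. This gives (B.1).

**Step 2.** We bound $F$ at low frequencies. Expand
$$f(X_j)-\mathbb Ef(X_j)=(V_0-\mathbb EV_0)+\sum_{i\le j}G_i.$$
The first term contributes nothing to $F$, since $X_0$ is independent of the clock. The variable $\tau_j-\tau_i$ is independent of the first $i$ phases, and $\mathbb E[G_ie^{\mathrm i\omega\tau_{i-1}}]=0$. Therefore
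$$\big|\mathbb E[G_ie^{\mathrm i\omega\tau_j}]\big|\le\big|\mathbb E[G_ie^{\mathrm i\omega\tau_{i-1}}(e^{\mathrm i\omega\xi_i}-1)]\big|\le|\omega|\,\mathbb E[|G_i|\xi_i].$$
For $m=\lceil h_i\ln L\rceil$ we have $\mathbb E(\xi_i-m)_+=(1-h_i^{-1})^m(h_i-1)\le h_i/L$. Since $|G_i|\le2$,
$$\mathbb E[|G_i|\xi_i]\le2h_i\ln L\cdot\mathbb E|G_i|+2h_i/L.$$
Apply (B.1) within each level. The values of $h_i$ on successive levels form a geometric sequence ending at $h$, so
$$|F(\omega)|=O\big(|\omega|\,h\,(nL)^{1/3}\ln L\big). \tag{B.2}$$

**Step 3.** For the other frequencies, define $K_i(\omega)=\mathbb E[e^{\mathrm i\omega\xi_i}Q_i^{\xi_i}]$. Let $k_i(\omega)\le1$ be its largest absolute row sum. By the Markov property,
$$F(\omega)=\bar x_0K_1(\omega)\cdots K_j(\omega)\,\big(f-\mathbb Ef(X_j)\big),$$
so $|F(\omega)|\le2\prod_{i\le j}k_i(\omega)$. We need two bounds on these factors.

First, $k_i(\omega)^2\le n\sum_{s,s'}|K_i(\omega)_{s,s'}|^2$. The Fourier coefficients of the entries in one row are nonnegative, are at most $1/h_i$, and have total 1. Parseval's identity thus gives $\frac1{2\pi}\int_{-\pi}^{\pi}k_i^2\le n^2/h_i$. By Cauchy–Schwarz,
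$$\frac1{2\pi}\int_{-\pi}^{\pi}k_{j-1}(\omega)k_j(\omega)\,d\omega\le\frac{2n^2}h. \tag{B.3}$$

Second,
$$k_i(\omega)\le1-\frac{\min\{1,\omega^2h_i^2\}}{2000n^2}\qquad\text{for }0<|\omega|\le\frac1{2n}. \tag{B.4}$$
To prove this, assume $\omega>0$ and set $\sigma=\min\{1,\omega h_i\}/(20n)$. Fix an arc of length $2\sigma$ on the circle. The reals $m$ for which $\omega m$ lies in this arc form intervals of length $2\sigma/\omega$, repeating with period $2\pi/\omega$. Each interval contains at most $2\sigma/\omega+1$ integers.

Number the intervals that meet $[0,\infty)$ by $0,1,2,\dots$. Interval $l\ge1$ lies to the right of $2\pi(l-1)/\omega$. Since $\Pr[\xi_i=m]\le h_i^{-1}e^{-m/h_i}$, the largest point masses in these intervals sum to at most
$$\frac1{h_i}\Big(1+\frac1{1-e^{-2\pi/(\omega h_i)}}\Big)\le\frac2{h_i}+\frac\omega{2\pi}.$$
Using $h_i\ge L\ge16n$, the probability that $\omega\xi_i$ lies in the arc is at most
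$$\Big(\frac{2\sigma}\omega+1\Big)\Big(\frac2{h_i}+\frac\omega{2\pi}\Big)\le\frac1n\Big(\frac15+\frac1{20\pi}+\frac18+\frac1{4\pi}\Big)<\frac1{2n}.$$

Now fix a row $s$, and let $\psi_{s'}$ be an argument of $K_i(\omega)_{s,s'}$. The absolute row sum equals
$$\mathbb E\big[\cos(\omega\xi_i-\psi_{X_i})\mid X_{i-1}=s\big].$$
With probability at least $1/2$, the angle $\omega\xi_i$ is farther than $\sigma$ from all $n$ angles $\psi_{s'}$. The row sum is therefore at most $(1+\cos\sigma)/2\le1-\sigma^2/5$. This proves (B.4).

**Step 4.** We show that for every $t$,
$$\Big|\frac1L\sum_{u=t}^{t+L-1}\operatorname{Cov}\big(f(X_j),\mathbb I[\tau_j=u]\big)\Big|=O\Big(\frac{\theta}{h\sqrt L}\Big). \tag{B.5}$$
By Fourier inversion and the formula for a geometric sum, the left side is at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}|F(\omega)|\min\Big\{1,\frac{\pi}{L|\omega|}\Big\}\,d\omega .$$
Let $\omega_0=200n\sqrt{\ln L}/(h\sqrt L)$. If $c$ is large, then $\omega_0\le1/h\le1/(2n)$. We split the integral into three ranges.

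- For $|\omega|\le\omega_0$, (B.2) gives a contribution $O(\omega_0^2h(nL)^{1/3}\ln L)=O(\theta/(h\sqrt L))$.
- For $\omega_0<|\omega|\le1/(2n)$, consider the $L-2$ indices $j-L<i\le j-2$. Each has $h_i\ge h/2$, so (B.4) gives $k_i(\omega)\le1-5\ln L/L$. Their product is at most $1/L$. By (B.3), this range contributes $O(n^2/(Lh))$.
- For $|\omega|>1/(2n)$, the minimum in the integral is at most $2\pi n/L$. By (B.3), this range contributes $O(n^3/(Lh))$.

Since $n^3/\sqrt L\le\theta$, we obtain (B.5).

**Step 5.** The geometric law satisfies $\Pr[\xi_j>m]=(h_j-1)\Pr[\xi_j=m]$. Let $s_u$ be the state at time $u$. Conditioning on $\tau_{j-1}$ and $X_{j-1}$ gives, for every $j\ge1$,
$$\Pr[\tau_{j-1}\le u<\tau_j,\ s_u=s]=(h_j-1)\Pr[\tau_j=u,\ X_j=s]. \tag{B.6}$$
It follows that $\Lambda_u-\sum_jq_j(u)x_j=\sum_jE_j(u)$, where
$$E_j(u)_{s,a}=(h_j-1)\operatorname{Cov}\big(\mathbb I[X_j=s],\mathbb I[\tau_j=u]\big)\,\pi_j(a\mid s).$$
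We always have $\|E_j(u)\|_1\le2q_j(u)$. For $j>L$, maximizing (B.5) over $f$ shows that the window average of $E_j$ has norm $O(\theta/\sqrt L)$.

We may assume $\theta\le1$, since otherwise the bound $O(\theta^{2/3})$ below is trivial. Let $k=\lceil\theta^{-1/3}\sqrt L\rceil$, so $4\le k\le L$. Write $\mu_j=\mathbb E\tau_j$, and let $j_0$ be the largest index with $\mu_{j_0}\le t$. As $t\ge3L^2\ge\mu_{2L}$, we have $j_0\ge2L$. Now put $h=h_{j_0}$ and take $u\in[t,t+L)$.

If $u$ lies in a phase of index at most $j_0-k$, then
$$\tau_{j_0-k}>\mu_{j_0}\ge\mu_{j_0-k}+kh/4 .$$
If it lies in a phase of index greater than $j_0+k$, then
$$\tau_{j_0+k}<\mu_{j_0+1}+h\le\mu_{j_0+k}-kh/4 .$$
By (1) and Chebyshev's inequality, both events have probability $O(L/k^2)$. The remaining $2k$ indices all exceed $L$. The total error is therefore
$$O\big(k\theta/\sqrt L+L/k^2\big)=O(\theta^{2/3})=O(n^2L^{-1/10}).\qquad∎$$

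## C Proof of Theorem 3.2

The LP has $O((T+J)n|A|)$ variables and constraints, and its coefficients have polynomial bit length. This gives the running time. For correctness, we relate the objective to discounted reward, show that the LP is a relaxation, and then analyze the returned policy. Rationality of the input is not used in these steps.

**Step 1.** Suppose $\gamma<1$. Let $Y_0,Y_1,\dots\in[0,1]$ be random variables, which may depend on the clock, and put
$$r_j=\frac1{h_j-1}\,\mathbb E\sum_{\tau_{j-1}\le u<\tau_j}Y_u .$$
With $g(u)=(1-\gamma)\gamma^{T+u}$, we show that
$$\mathbb E\sum_{u\ge0}g(u)Y_u=\gamma^T\sum_{j\ge1}(\phi_{j-1}-\phi_j)\,r_j+O(\alpha). \tag{C.1}$$

By (B.6), $q_j(u)=(h_j-1)\Pr[\tau_j=u]$. Hence $g_j=\mathbb Eg(\tau_j)$ satisfies $(h_j-1)g_j=\gamma^T(\phi_{j-1}-\phi_j)$. The main term in (C.1) is thus obtained by replacing $g(u)$ with $g_j$ throughout phase $j$. The error is at most
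$$\sum_j(h_j-1)\,\mathbb E|g(\tau_j)-g_j| .$$
The $j$th term is at most $2\gamma^T(\phi_{j-1}-\phi_j)$. Since $g$ is $(1-\gamma)^2$-Lipschitz on the nonnegative integers, (1) shows that this term is also at most $2(1-\gamma)^2h_j^2\sqrt L$.

Let $h_*=1/(\alpha L(1-\gamma))$, and let $j_*$ be the number of indices with $h_j\le h_*$. By the second bound, these indices contribute $O(\alpha^{-2}L^{-1/2})=O(\alpha)$. By the first, the others contribute at most $2\gamma^T\phi_{j_*}$.

If $j_*>0$, the last level up to $j_*$ has $h_j-1\ge h_*/4$. Then
$$\phi_{j_*}\le\big(1+h_*(1-\gamma)/4\big)^{-L}\le4\alpha .$$
If $j_*=0$, then $1-\gamma>1/(\alpha L^2)$, and $\gamma^T\le1/(T(1-\gamma))\le\alpha$. This proves (C.1). We also note that $\phi_J\le\alpha$ by the choice of $J$.

**Step 2.** Let $\mathcal G=\{\bar y-yP:\ y\in\mathbb R_{\ge0}^{S\times A}\}$. This cone is finitely generated, and hence closed. We show that if $b\in\mathcal G$ is a difference of two distributions, then
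$$b=\bar y-yP\quad\text{for some }y\ge0\text{ with }\|y\|_1\le np^{-n}. \tag{C.2}$$

By Carathéodory's theorem, choose $y$ so that the vectors $e_s-P_{s,a,\cdot}$ with $y_{s,a}>0$ are linearly independent. Let $U_0=\{s:\bar y_s=0\}$. Let $U_{i+1}$ consist of the states $s$ for which every action with $y_{s,a}>0$ enters $U_i$ with positive probability. These sets are nested.

Suppose they stabilize at $U\ne S$. Then every state outside $U$ has an action in the support of $y$ that stays outside $U$. A stationary distribution for these actions gives a linear dependence, which is a contradiction. So $U_n=S$.

Summing $\bar y-yP=b$ over $U_i$ gives
$$p\,\bar y(U_{i+1})\le(yP)(U_i)\le\bar y(U_i)+1 .$$
Since $\bar y(U_0)=0$, (C.2) follows by induction.

**Step 3.** Let $\pi^*$ be stepwise $\epsilon$-fair, and abbreviate $\Lambda^t=\Lambda^{(\pi^*,t)}$. We construct a feasible point of value at least $R^{(\pi^*)}-O(\alpha)$.

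Set $\lambda_t=\Lambda^t$ for $t<T$. For $j\le J$, set $x_j=\mathbb E\Lambda^{T+\tau_j}$, where the expectation is over the clock. The variable $\xi_j$ is 0 with probability $1/h_j$, and otherwise has the law of $1+\xi_j$. Together with $\bar\Lambda^{t+1}=\Lambda^tP$, this gives (2) for $j\le J$.

Let $x_\infty$ be a limit of the averages $\frac1N\sum_{t<N}\Lambda^t$, along a subsequence on which the average reward tends to its upper limit. Then $\bar x_\infty=x_\infty P$. Constraint 4 holds by convexity and continuity.

It remains to define $x_{J+1}$, which we do for each subpopulation separately. For $u\le u'$,
$$\bar\Lambda^u-\bar\Lambda^{u'}=\sum_{u\le t<u'}(\bar\Lambda^t-\Lambda^tP)\in\mathcal G .$$
Averaging over $u'$ and passing to the limit gives $\bar\Lambda^u-\bar x_\infty\in\mathcal G$. Averaging over $u=T+\tau_J$ then gives $\bar x_J-\bar x_\infty\in\mathcal G$.

Take $y$ from (C.2) for this vector. Put $h=h_{J+1}$ and $v=x_\infty+y/(h-1)$. Direct substitution gives
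$$\bar v-(1-h^{-1})\,vP=h^{-1}\Big(\bar x_J+\frac{\bar y}{h-1}\Big).$$
Thus $\bar v=(\bar x_J+\bar y/(h-1))K$, where $K$ is the kernel of phase $J+1$ under the policy of $v$. Let $x_{J+1}$ have state marginal $\bar x_JK$ and that same policy. It satisfies (2), and
$$\|x_{J+1}-x_\infty\|_1\le\|x_{J+1}-v\|_1+\|v-x_\infty\|_1\le\frac{2\|y\|_1}{h-1}\le2\alpha .$$

So the point is feasible. If $\gamma=1$, its value is $r(x_\infty)=R^{(\pi^*)}$. If $\gamma<1$, apply (C.1) with $Y_u=r(\Lambda^{T+u})$. Then $r_j=r(x_j)$ for $j\le J$, and the later phases have total weight at most $\phi_J\le\alpha$. The value is therefore $R^{(\pi^*)}+O(\alpha)$.

Hence a report of failure is correct, and otherwise the LP value is at least $\mathrm{OPT}_\epsilon(M)-O(\alpha)$.

**Step 4.** Now let $(\lambda,x)$ be the LP solution. Run the returned policy in an MDP $M'$ that is $\zeta$-close to $M$. Let $\lambda'_t$ for $t<T$, and $x'_j$ for all $j\ge1$, be the corresponding distributions in $M'$.

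By the flow constraints, the corresponding distributions in $M$ are exactly $\lambda_t$ and $x_j$ for $j\le J+1$. Each of the first $T$ steps adds $O(\zeta)$ to the distance between the two runs. By Lemma F.1, each phase adds $O(n\zeta)$. Our choice of $\zeta$ gives
$$\|\lambda'_t-\lambda_t\|=O(\alpha)\quad(t<T),\qquad\|x'_j-x_j\|=O(\alpha)\quad(j\le J+1). \tag{C.3}$$

For later phases, fix a subpopulation. Let $Q$ and $Q'$ be the transition matrices of the policy of $x_\infty$ in the two MDPs. Let $K(h)$ and $K'(h)$ be the associated kernels of Lemma F.1. Since $\bar x_\infty K(h)=\bar x_\infty$, that lemma gives
$$\|\bar x_\infty K'(h)-\bar x_\infty\|_1=O(n\zeta)\qquad(\forall h>1).$$
Let $d$ be a limit point of $\bar x_\infty K'(h)$ as $h\to\infty$. The identity $(h-1)K'(h)(I-Q')=I-K'(h)$ shows that $dQ'=d$. After phase $J+1$, the distance from $\bar x'_j$ to $d$ therefore cannot increase. Combining this with (C.3) and constraint 3,
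$$\|x'_j-x_\infty\|=O(\alpha)\qquad(j>J). \tag{C.4}$$

**Step 5.** By (C.3) and (C.4), every $\lambda'_t$ and every $x'_j$ has disparity at most $\epsilon+O(\alpha)$ in absolute value. In particular, this bound holds at each time $t<T$.

Apply Theorem 3.1 in $M'$ to each subpopulation. The weights $q_j(u)$ are the same for both. So the same bound holds for the average disparity on any $L$ consecutive steps starting at or after $T+3L^2$.

A window of length $W$ splits into steps before $T$, such blocks of length $L$, and at most $4L^2=4\alpha W$ other steps. The policy is therefore $(\epsilon+O(\alpha))$-fair on windows of length $W$.

For the reward with $\gamma<1$, apply (C.1) with $Y_u$ equal to the reward received at time $T+u$. Summing (B.6) over $u$ gives $r_j=r(x'_j)$. By (C.3) and (C.4), the policy's reward is within $O(\alpha)$ of the LP value. For $\gamma=1$, note that $\sum_{j\le J}q_j(u)\to0$ as $u\to\infty$. Theorem 3.1 and (C.4) then show that the reward is $r(x_\infty)+O(\alpha)$.

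Choosing $C$ large makes every $O(\alpha)$ error at most $\eta$. ∎

## D Proof of Theorem 4.1

The running time and the failure case follow from Appendix C, which applies for every $\kappa\in(0,1]$. Let $M'$ be $\zeta$-close to $M$. That appendix shows that, in $M'$, the policy $\pi$ of Algorithm 1

- has disparity at most $\epsilon+O(\alpha)$ in absolute value at each time $t<T$;
- is $(\epsilon+O(\alpha))$-fair on windows of length $W$;
- has reward at least $\mathrm{OPT}_\epsilon(M)-O(\alpha)$.

The MDP $M'$ is $(\kappa/2)$-lazy and has the same waiting actions as $M$. Using $P'$ in place of $P$ changes each pause probability by $O(\zeta)$. This changes the law of the whole run by $O(T\zeta)=O(\alpha)$ in total variation. We may therefore assume that the pause probabilities are computed from $P'$.

**Step 1.** Define an *ideal run* by changing the environment during the first $T$ steps. In each state $s$ without a waiting action, replace $P'_{s,a,\cdot}$ by $\delta e_s+(1-\delta)P'_{s,a,\cdot}$. The $\chi^2$-divergence of the new row from the old one is
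$$\delta^2\,\frac{1-P'_{s,a,s}}{P'_{s,a,s}}\le\frac{2\delta^2}\kappa .$$
Relative entropy is at most the $\chi^2$-divergence. By the chain rule, the relative entropy between the entire ideal and real runs is $O(T\delta^2/\kappa)=O(\alpha^2)$, for each subpopulation. By Pinsker's inequality, their total variation distance is $O(\alpha)$. It suffices to analyze the ideal run.

In the ideal run, each of the first $T$ steps is a pause with probability exactly $\delta$, whatever the past. In states without a waiting action, this also holds conditionally on the action drawn. Given that a step is not a pause, its action follows $\pi$ and its transition follows $P'$. So the ideal run is a run of $\pi$ in $M'$ with independent pauses inserted.

**Step 2.** Let $B_t$ count the pauses before time $t$. For $t<T$, the state-action distribution is within $2\delta$ of $\mathbb E\Lambda^{(\pi,t-B_t)}$. This is a mixture of distributions at times before $T$. Its disparity is thus at most $\epsilon+O(\alpha)$ in absolute value.

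For $t\ge T$, the distribution equals $\mathbb E\Lambda^{(\pi,t-B)}$, where $B\sim\mathrm{Binomial}(T,\delta)$. By unimodality, the total variation distance between $B$ and $B+1$ is the largest point mass of $B$. This is $O((T\delta)^{-1/2})=O(\alpha/W)$.

Let $U$ be independent and uniform on $\{0,\dots,W-1\}$. Then $t-B$ and $t-B+U$ are within $O(\alpha)$ in total variation. The distribution $\mathbb E\Lambda^{(\pi,t-B+U)}$ is a mixture of averages over windows of length $W$. The disparity at time $t$ is therefore at most $\epsilon+O(\alpha)$ in absolute value.

**Step 3.** If $\gamma=1$, inserting at most $T$ pauses does not change the reward. Suppose $\gamma<1$. Step $u$ of $\pi$ is delayed by at most $(u+1)\delta/(1-\delta)$ steps in expectation. Rewards during pauses are nonnegative, and $1-\gamma^m\le m(1-\gamma)$. The loss is therefore at most
$$\sum_{u\ge0}(1-\gamma)^2\gamma^u(u+1)\frac\delta{1-\delta}=\frac\delta{1-\delta}=O(\alpha).$$
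Choosing $C$ large completes the proof. ∎

## E Proof of Theorem 5.1

Zero entries of $P$ are estimated exactly. For a nonzero entry, the multiplicative Chernoff bound gives
$$\Pr\big[|\hat P_{s,a,s'}-P_{s,a,s'}|>\zeta P_{s,a,s'}/2\big]\le2e^{-Np\zeta^2/12}.$$
By a union bound, $M$ and $\hat M$ are $\zeta$-close with probability at least $1-\beta$. On this event, $\hat M$ is $(\kappa/2)$-lazy and its nonzero transition probabilities are at least $p/2$.

We use Theorem 4.1 twice. First apply it to $M$ with accuracy $\eta/2$, and run the resulting policy in $\hat M$. This shows that
$$\mathrm{OPT}_{\epsilon+\eta/2}(\hat M)\ge\mathrm{OPT}_\epsilon(M)-\eta/2 .$$
Only the existence of that policy is needed, so $P$ may be irrational. In particular, the procedure does not report failure if $M$ has a stepwise $\epsilon$-fair policy.

Then apply the theorem to $\hat M$ with tolerance $\epsilon+\eta/2$, and run the returned policy in $M$. It is stepwise $(\epsilon+\eta)$-fair, and its reward is at least $\mathrm{OPT}_\epsilon(M)-\eta$. ∎

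## F Technical Lemma

**Lemma F.1.** *Let $Q,Q'$ be $n\times n$ stochastic matrices with $e^{-\zeta}Q\le Q'\le e^\zeta Q$. For $h>1$, let $K(h)=(I+(h-1)(I-Q))^{-1}$, and define $K'(h)$ from $Q'$ in the same way. Then, entrywise,*
$$e^{-2n\zeta}K(h)\le K'(h)\le e^{2n\zeta}K(h).$$

*Proof.* The matrix $(h-1)(I-Q)$ is the Laplacian $\mathcal L$ of the digraph with arc weights $(h-1)Q_{s,s'}$ for $s\ne s'$. Consider spanning forests whose arcs point toward their roots, and weight each forest by the product of its arc weights.

The matrix-forest theorem (Chebotarev and Agaev, 2002) states that $(I+\mathcal L)^{-1}_{s,s'}$ is the total weight of the forests in which $s$ has root $s'$, divided by the total weight of all forests. A forest has fewer than $n$ arcs. Passing from $Q$ to $Q'$ therefore changes both totals by a factor between $e^{-n\zeta}$ and $e^{n\zeta}$. ∎
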